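# On User-Level Timing Privacy and Congestion

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghazi and Ratliff proved that when users may contribute arbitrarily many records, a sequential program cannot accurately answer a query of unbounded range while keeping its output and runtime jointly differentially private (JOT-DP). We determine how far this impossibility extends to distributed execution. We study synchronous networks in which each of the $n$ records starts at its own node, local computation is free, and a round takes time $\varphi(\ell)$ when the busiest node receives $\ell$ messages.

If $\varphi$ is bounded, the impossibility disappears for approximate JOT-DP. If $\varphi$ imposes a hard limit on $\ell$, it holds with any number of nodes. Our main result concerns the remaining case, where $\varphi$ is finite but unbounded. On datasets with one record per user, we reduce every $(\varepsilon,\delta)$-JOT-DP program with $o(n^2)$ nodes to an adaptive sampler that inspects each user with probability about $(1+e^\varepsilon)\delta$ or less. For fixed $\varepsilon$, small $\delta$ and large $m$, the optimal error for counting $m$ users is then $\Theta(\min\{m,\sqrt{m/\delta}\})$. The quadratic threshold is sharp: $n^2+O(n)$ nodes achieve error $\mathrm{poly}(1/\delta)$, independent of $m$. With unlimited nodes, the optimal error is $\Theta(\min\{m,1/\delta\})$.

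In particular, in this model and for $0<\delta\le 1/m$, users can be counted with error $o(m)$ exactly when the delay caused by congestion is bounded.

## Contents

1. Introduction
2. Preliminaries
3. The Bounded-Delay Setting
4. The Hard-Limit and Queuing Settings
5. Counting Users in the Queuing Setting
6. Discussion

A. Appendix

## 1 Introduction

User-level differential privacy (DP) limits what a computation reveals about all the records of any one user [DMNS06]. An analyst who submits a query also sees how long the answer takes, and this can reveal what the answer hides [HPN11]. The following definition covers both observations.

**Definition 1.1** (Joint Output/Timing Privacy [BDDNT23, RV24]). A program with output $Y(x)$ and runtime $T(x)$ is $(\varepsilon,\delta)$-*JOT-DP* if, for all adjacent datasets $x,x'$ and all sets $S$,
$$\Pr[(Y(x),T(x))\in S]\le e^\varepsilon\Pr[(Y(x'),T(x'))\in S]+\delta .$$

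Ratliff and Vadhan constructed such programs for record-level adjacency [RV24, RV25]. Ghazi and Ratliff [GR26] studied user-level adjacency in the RAM model. Their Theorem 4.1 shows that, with unbounded contributions, even counting users is impossible. They recover positive results by bounding contributions, by restricting to balanced datasets, or by allowing unobservable preprocessing. They close by suggesting that their approach applies to other models, including distributed execution.

Their impossibility proof hides a dataset among the records of one enormous user. A private program must stop early, so it never reads the hidden records. This argument fails in a distributed system whose storage nodes grow in number with the data, because such a system reads every record in its first step. We ask whether that helps.

### 1.1 Motivating Examples

**Aggregation Trees.** Nodes can count users by merging sets of identifiers along a binary tree. No node is ever congested. However, the depth is about $\log n$, so the runtime exposes a sufficiently large user.

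**Shuffling by User.** Each record can instead be sent to a node responsible for its user. This takes one round, but a large user congests that node and the round becomes slow.

**Sampling Users.** The nodes can hash identifiers with a shared secret, and let only a $\delta$ fraction of the users send anything. An unsampled user then costs no time at all. This gives a $(0,\delta)$-JOT-DP count with error $O(\sqrt{m/\delta})$, which no sequential program can match as $m$ grows. It is useless when $\delta\le1/m$, and it makes no use of $\varepsilon$. Our main theorem shows that it is nevertheless optimal on networks of subquadratic size whose delays grow without bound.

### 1.2 Contributions

Let a round take time $\varphi(\ell)$ when the busiest node receives $\ell$ messages. Every cost function falls into one of three settings:

- In the *bounded-delay* setting, $\varphi$ is bounded.
- In the *queuing* setting, $\varphi$ is finite and unbounded.
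- In the *hard-limit* setting, $\varphi$ is infinite beyond some load.

Privacy is always required on all datasets, with no preprocessing. Table 1 summarizes the results.

| Setting | Nodes | Error for counting $m$ users | Reference |
|---|---|---|---|
| Bounded delay | $n+O(1)$ | $O(1/\varepsilon)$ | Thm. 3.1 |
| Queuing | from $n+1$ to $o(n^2)$ | $\Theta(\min\{m,\sqrt{m/\delta}\})$ | Cor. 4.5, Thm. 5.1 |
| Queuing | $n^2+2n+1$ | $\Omega(\min\{m,1/\delta\})$ and $O(\delta^{-4}\log^3(2/\delta))$ | Cor. 4.5, Thm. 5.4 |
| Queuing | unlimited | $\Theta(\min\{m,1/\delta\})$ | Cor. 4.5, Thm. 5.3 |
| Hard limit | any | $\Theta(m)$ | Cor. 4.5 |

Table 1: Error under $(\varepsilon,\delta)$-JOT-DP for fixed $\varepsilon>0$, $0<\delta\le c(\varepsilon)$ and $m\ge1/c(\varepsilon)$. The lower bounds assume accuracy only on datasets with one record per user. The upper bounds hold on all datasets.

**Theorem 1.2** (Informal Restatement of Theorems 3.1 and 4.2). With bounded delay, any JOT-DP RAM program for bounded contributions can be run on the per-user truncation of an arbitrary dataset, at an arbitrarily small positive cost in $\varepsilon$ and $\delta$. With a hard limit, the impossibility theorem of [GR26] holds with the same constant, however many nodes there are.

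The queuing setting lies strictly between these two, no matter how slowly $\varphi$ grows.

**Theorem 1.3** (Informal Restatement of Theorem 4.4). In the queuing setting, take an $(\varepsilon,\delta)$-JOT-DP program with $o(n^2)$ nodes, and a finite population of users with one record each. There is a randomized decision tree that checks each user's presence with probability at most about $(1+e^\varepsilon)\delta$. Any set of outputs that has probability $q$ under the program has probability at least about $e^{-\varepsilon}(q-\delta)$ under the tree.

This theorem is not specific to counting, since it transfers lower bounds for adaptive sampling to timing privacy. Its size hypothesis cannot be weakened.

**Theorem 1.4** (Informal Restatement of Theorems 5.3 and 5.4). In the queuing setting with free local computation, $n^2+2n+1$ nodes can count users under $(0,\delta)$-JOT-DP with error $\mathrm{poly}(1/\delta)$. Unlimited nodes can achieve error $O(1/\delta)$.

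The closest earlier result is Theorem 4.1 of [GR26], whose idea of hiding a dataset inside one user we reuse. Charging for congestion follows the BSP, queue-write and massively parallel models [Val90, GMR98, BKS14]. It is known that computing OR takes unbounded time with exclusive writes [CDR86], with bounded fan-in [RVW18], and with queues [MR98]. Those bounds do not settle our question, since the third example above shows that the sequential impossibility theorem is false with queues. Lemma 4.1 uses random restrictions in the tradition of [FSS84, MR98]. The reduction to sampling and the quadratic threshold are, to our knowledge, new. Bell-Clark et al. [BCGK26] mitigate other side channels of a distributed DP system and list message timing as open.

Section 2 defines the model, and Section 3 treats bounded delay. Section 4 proves the lower bounds. Section 5 gives the constructions for queues, and Section 6 discusses limitations.

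## 2 Preliminaries

### 2.1 Computational Model

**Definition 2.1** (Distributed Program). For each input length $n\ge0$, a distributed program has a finite number $N(n)$ of nodes. These include a *coordinator* $0$ and *input nodes* $1,\dots,n$. Every node knows its name, the length $n$, and a shared random seed $\omega$ that is hidden from the adversary. Input node $i$ also knows the $i$th record.

In each round, every node sends one message to each member of any set of nodes. The set and the messages are arbitrary measurable functions of what the node knows. The run ends with the round in which the coordinator announces an output to all nodes, and nothing is sent afterwards. Outputs lie in a countable set $\mathcal Y$.

**Definition 2.2** (Runtime). A *cost function* is a nondecreasing map $\varphi:\{1,2,\dots\}\to\{1,2,\dots\}\cup\{\infty\}$ with $\varphi(1)=1$. The *load* of a round is the largest number of messages received by one node, or $1$ if nothing is sent. The runtime $T$ is the sum of $\varphi(\text{load})$ over the rounds of the run. We require $T<\infty$ almost surely on every input.

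In particular, a hard limit must be respected on every input. We call $\varphi$ *unbounded* in both the queuing and the hard-limit settings.

The model is generous, which strengthens the lower bounds. Messages have any length, and a broadcast has load $1$. Nodes that store a fixed number $s$ of records can be simulated with $s$ initial rounds of load $1$. The coordinator can also simulate a RAM program using exactly two rounds of load $1$ per instruction.

### 2.2 Datasets and Adjacency

A dataset is a finite sequence of records, each consisting of a user identifier in $\mathbb N$ and a value. Two datasets are *adjacent* if one arises from the other by inserting the records of one new user at arbitrary positions. We write $\mathcal X_B$ for the datasets with at most $B$ records per user. The map $\mathtt{Trunc}_B$ keeps the first $B$ records of each user, and it preserves adjacency.

A program *counts users with error $\alpha$ on $x$* if $\Pr\big[\,|Y(x)-|\mathtt{users}(x)||\le\alpha\,\big]\ge2/3$.

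### 2.3 Timing Privacy

Put $\delta^*:=(1+e^\varepsilon)\delta$. Applying Definition 1.1 twice shows that an event of probability $q$ on one dataset has probability at most $e^{2\varepsilon}q+\delta^*$ on any dataset within two adjacency steps.

Only Section 3 uses the following known results.

**Lemma 2.3.**

1. [RV24] For $\Delta\ge1$ and $\varepsilon,\delta>0$, there is a bounded nonnegative integer random variable $Z$ such that $Z+i$ and $Z+j$ are $(\varepsilon,\delta)$-indistinguishable for all integers with $|i-j|\le\Delta$.
2. [RV24; GR26, Lemma A.6] For $\varepsilon,\delta>0$, some RAM program is $(\varepsilon,\delta)$-JOT-DP on $\mathcal X_1$ and releases the input length with error $O(1/\varepsilon)$.
3. [GR26, Theorem 3.1] Let a RAM program be $(\varepsilon,\delta)$-DP on $\mathcal X_B$ and have a known worst-case runtime bound. For $\varepsilon'>\varepsilon$, $\delta'>\delta$ and $\beta>0$, some RAM program is $(\varepsilon',\delta')$-JOT-DP on $\mathcal X_B$ and matches its output there to within total variation distance $\beta$.

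## 3 The Bounded-Delay Setting

When congestion causes only bounded delay, the nodes can discard a user's excess records all at once. Program 1 does this. The coordinator uses only the message from the lowest-numbered sender, so the program also runs on a priority concurrent-write PRAM.

**Program 1** Extract a truncated dataset

```
Some set of input nodes is initially active. Repeat:
  Round 1: Every active node sends its record to the coordinator.
  Round 2: If nothing arrived, the coordinator broadcasts "done".
           Otherwise it stores the record of the lowest-numbered
           sender, and broadcasts that sender and its user.
           That sender becomes inactive, as does every node whose
           user has now been announced B times.
```

If $x$ is the sequence of initially active records, Program 1 stores $\mathtt{Trunc}_B(x)$ and uses $2|\mathtt{Trunc}_B(x)|+2$ rounds. The rest of the construction follows the pattern of [GR26, Theorem 5.2].

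**Theorem 3.1.** Let $\varphi$ be bounded, let $B\ge1$, and let $Q$ be an $(\varepsilon,\delta)$-JOT-DP RAM program on $\mathcal X_B$. For all $\varepsilon'>\varepsilon$ and $\delta'>\delta$, there is a distributed program with $n+O(1)$ nodes that is $(\varepsilon',\delta')$-JOT-DP on all datasets and whose output is distributed as $Q(\mathtt{Trunc}_B(x))$.

*Proof.* The function $\varphi$ is constant from some $\ell_0$ onwards. Add $\ell_0$ dummy nodes that send to one further node in every round. All rounds then have the same duration.

Run Program 1 with every input node active. Its number of rounds changes by at most $2B$ between adjacent datasets. The coordinator next idles for $Z$ rounds, with $Z$ chosen by Lemma 2.3(1) so that the total so far is $(\varepsilon'-\varepsilon,\delta'-\delta)$-DP. It then runs $Q$ on $\mathtt{Trunc}_B(x)$ at one instruction per round. Since $\mathtt{Trunc}_B$ preserves adjacency, basic composition gives the claim. □

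By Lemma 2.3(2), users can be counted with error $O(1/\varepsilon)$ for every $\delta>0$. By Lemma 2.3(3), the theorem also applies, up to a small total variation error, to ordinary DP programs with a known runtime bound.

## 4 The Hard-Limit and Queuing Settings

The lower bounds use two large users. The first supplies a background of filler records, as in [GR26]. The second consists of many copies of one hidden record. If a node would notice that record in many different positions, then these copies congest the network. Privacy permits this with probability only about $\delta^*$.

We may assume that each message is the sender's entire state, since the intended message can be computed from it. For a fixed seed, let $\sigma_v^r(z)$ be the state of node $v$ after $r$ rounds on input $z$. For $r\ge1$ this is a tuple. One entry is $\sigma_v^{r-1}(z)$, and for each node $u$ another entry holds $u$'s message or records its absence. Thus states retain their history, and each entry is a function of a single state from round $r-1$.

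A run *$t$-overflows* if one of its first $t$ rounds has load greater than $t$.

**Lemma 4.1.** For every $t\ge1$ and $\eta\in(0,1)$, there is an integer $D=D(t,\eta)\ge1$ such that the following holds for every distributed program. Fix an input $z$, a set $W$ of positions and a record $e$. For $Z\subseteq W$, let $z[Z]$ be $z$ with $e$ written at the positions in $Z$. Define
$$I_v=\{i\in W:\sigma_v^t(z[\{i\}])\ne\sigma_v^t(z)\}.$$
If every $z[Z]$ $t$-overflows with probability at most $\pi$, then
$$\Pr_\omega\big[\max_v|I_v|\ge D\big]\le\pi+\eta .$$

*Proof.* We may assume $\pi\le1$. Set $d_0=1$ and $d_{r+1}=d_r(1+t2^{d_r})$, and put
$$w=(t+1)d_t,\qquad L=t+\lceil4t/\eta\rceil,\qquad\rho=\frac{\eta}{4Lw}.$$
A *$\rho$-sample* of a set keeps each element independently with probability $\rho$. For a fixed seed, call $S\subseteq W$ *$r$-tame* if, for every $v$, the map $Z\mapsto\sigma_v^r(z[Z])$ on subsets of $S$ depends on at most $d_r$ coordinates. Every set is $0$-tame, and subsets of $r$-tame sets are $r$-tame.

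*One sampling step.* Let $S$ be $r$-tame with $r<t$, and let $R$ be a $\rho$-sample of $S$. We claim that, except with probability $w\rho$, either $z[R]$ $t$-overflows or $R$ is $(r+1)$-tame.

For $Z\subseteq S$, let $F(Z)=1$ if round $r+1$ on $z[Z]$ has load greater than $t$. Whether $t+1$ given nodes all send to a given node depends on at most $(t+1)d_r$ coordinates. So $F$ is a DNF of width at most $w$. By Lemma A.1, except with probability $w\rho$, either $F(R)=1$ or $F$ vanishes on all subsets of $R$.

In the second case, fix a node $v$. Call $u$ a *potential sender* if it sends to $v$ in round $r+1$ for some $Z\subseteq R$. Each potential sender does so for at least a $2^{-d_r}$ fraction of these subsets, and each subset has at most $t$ senders. Hence there are at most $t2^{d_r}$ potential senders. Their states and the state of $v$ after round $r$ determine $\sigma_v^{r+1}$, which therefore depends on at most $d_{r+1}$ coordinates. This proves the claim.

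*Iteration.* Let $W_0=W$. For $j=1,\dots,L$, let $W_j$ be a $\rho$-sample of $W_{j-1}$, drawn independently of $\omega$. Keep a counter $r$, initially $0$, and increment it at step $j$ if $r<t$ and $W_j$ is $(r+1)$-tame. The current set is always $r$-tame.

Except with probability $Lw\rho=\eta/4$, every step that starts with $r<t$ either increments the counter or has $z[W_j]$ $t$-overflow. In that case, a final counter below $t$ requires more than $L-t$ overflows. The expected number of overflows is at most $L\pi$. By Markov's inequality,
$$\Pr[W_L\text{ is not }t\text{-tame}]\le\frac\eta4+\frac{L\pi}{L-t}\le\pi+\frac\eta2 .$$

Finally, choose $D$ with $\Pr[\mathrm{Bin}(D,\rho^L)\le d_t]\le\eta/2$. If $W_L$ is $t$-tame, then $|I_v\cap W_L|\le d_t$ for all $v$. So for any seed with some $|I_v|\ge D$, the set $W_L$ is $t$-tame with probability at most $\eta/2$. Adding the two bounds proves the lemma. □

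**Embedding a dataset.** Fix records $e_1,\dots,e_m$ and a filler record $\star$ belonging to a further user. We identify $x\subseteq[m]$ with the dataset $(e_a)_{a\in x}$. For $b\ge2$, divide $n=mb$ positions into consecutive blocks $W_1,\dots,W_m$ of size $b$. Choose independent uniform positions $X_a\in W_a$.

Let $z_x$ have $e_a$ at position $X_a$ for each $a\in x$, and $\star$ elsewhere. Then $z_x$ is adjacent to $x$. Given $t$, let $f(x)$ be the output on $z_x$ if the run ends within $t$ rounds, and $\bot$ otherwise. The state $\sigma_0^t(z_x)$ determines $f(x)$.

For $a\notin x$, define
$$I_v^r(x,a)=\{i\in W_a:\text{writing }e_a\text{ at position }i\text{ of }z_x\text{ changes }\sigma_v^r\}.$$
These sets grow with $r$, and they depend only on $\omega$ and $(X_{a'})_{a'\in x}$. Given $D$, call $a$ *loud at $x$* if $\max_v|I_v^t(x,a)|\ge D$. We can have $f(x\cup\{a\})\ne f(x)$ only if $X_a\in I_0^t(x,a)$. Hence
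$$\Pr[f(x\cup\{a\})\ne f(x)]\le\Pr[a\text{ is loud at }x]+D/b.\tag{1}$$

**Theorem 4.2** (Impossibility under a Hard Limit). In the hard-limit setting, consider an $(\varepsilon,\delta)$-JOT-DP program with any number of nodes. For every $\eta>0$, there is a finite set $S\subseteq\mathcal Y$ such that $\Pr[Y(x)\in S]\ge1-\delta^*-\eta$ for every dataset $x$.

*Proof.* Choose $\tau$ and a finite $S$ such that, on the empty dataset, $\Pr[Y\notin S\text{ or }T>\tau]\le e^{-2\varepsilon}\eta$. Choose $t\ge\tau$ with $\varphi(t+1)=\infty$. Then every input $t$-overflows with probability $0$.

Embed a nonempty dataset $x=(e_1,\dots,e_m)$, in which users may repeat. For any $\eta'\in(0,1)$, Lemma 4.1 with $\pi=0$ and $m$ applications of (1) give
$$\Pr[f([m])\ne f(\varnothing)]\le m\big(\eta'+D(t,\eta')/b\big).$$
So this probability is $o(1)$ as $b\to\infty$. Since $z_\varnothing$ is adjacent to the empty dataset, $\Pr[f(\varnothing)\notin S]\le e^{-\varepsilon}\eta+\delta$. Since $z_{[m]}$ is adjacent to $x$,
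$$\Pr[Y(x)\notin S]\le e^\varepsilon\Pr[f([m])\notin S]+\delta\le\eta+\delta^*+o(1).\qquad\square$$

Ghazi and Ratliff derive their Theorem 4.1 from this same conclusion for RAM programs, which our model simulates.

### 4.1 Reduction to Sampling

From now on, $e_1,\dots,e_m$ belong to distinct users. Let $\pi=\delta^*$ in the queuing setting and $\pi=0$ in the hard-limit setting.

**Lemma 4.3.** Let $\varphi$ be unbounded, let the program be $(\varepsilon,\delta)$-JOT-DP, and let $\eta\in(0,1)$. There are $t$ and $D$, independent of $b$, such that for all $x\subseteq[m]$:

1. $\Pr[a\text{ is loud at }x]\le\pi+\eta$ for every $a\notin x$.
2. $\Pr[Y(x)\in S]\le e^\varepsilon\Pr[f(x)\in S]+\delta+\eta$ for every $S\subseteq\mathcal Y$.

*Proof.* Choose $\tau$ with $\Pr[T(x)>\tau]\le e^{-2\varepsilon}\eta/2$ for all $x\subseteq[m]$. Choose $t\ge\tau$ with $\varphi(t+1)>\tau$, and with $\varphi(t+1)=\infty$ in the hard-limit setting. A run with $T\le\tau$ ends within $t$ rounds and does not $t$-overflow.

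Fix the positions $X$. Writing $e_a$ on any subset of $W_a$ in $z_x$ gives a dataset that arises from $x$ by inserting at most two users. It therefore $t$-overflows with probability at most $\pi+\eta/2$. Lemma 4.1 gives the first claim with $D=D(t,\eta/2)$.

For the second claim, apply privacy to $x$ and $z_x$ with the event $\{Y\in S,\ T\le\tau\}$, and average over $X$. □

This lemma already shows that one user rarely changes $f$. That alone gives only an $\Omega(1/\delta)$ bound for counting. The next theorem shows more on a subquadratic network. Records that are not loud almost never influence the same node, so they can be ignored all at once.

**Theorem 4.4** (Reduction to Sampling). Let $\varphi$ be unbounded, and consider an $(\varepsilon,\delta)$-JOT-DP program with $N(n)=o(n^2)$. Fix records $e_1,\dots,e_m$ of distinct users and $\eta\in(0,1)$. There is a randomized decision tree $\mathcal T$, with queries "is $a\in x$?" and outputs in $\mathcal Y\cup\{\bot\}$, such that for every $x\subseteq[m]$:

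1. Each $a\in[m]$ is queried with probability at most $\delta^*+\eta$.
2. $\Pr[Y(x)\in S]\le e^\varepsilon\Pr[\mathcal T(x)\in S]+\delta+\eta$ for every $S\subseteq\mathcal Y$.

*Proof.* Take $t$ and $D$ from Lemma 4.3 with parameter $\eta/2$. We will let $b\to\infty$ with $m,t,D$ fixed.

*Marking positions.* Fix $y\subseteq[m]$ and $a\notin y$. For $r=1,\dots,t$ in turn, do the following. While some $I_v^r(y,a)$ contains $D$ unmarked positions, mark $D$ of them, chosen by a fixed rule. Call these $D$ positions a *bundle of round $r$*.

Let $U^r(y,a)$ be the set of positions still unmarked after stage $r$, with $U^0(y,a)=W_a$. Then
$$|I_v^r(y,a)\cap U^r(y,a)|\le D\qquad\text{for all }v\text{ and }0\le r\le t.\tag{2}$$
For $r=0$ this holds because a node starts with at most one record. Treat each position that is never marked as a bundle of its own. The bundles partition $W_a$, and they depend only on $\omega$ and the positions of the records in $y$.

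*A good event.* Let $a,a'\notin y$ be distinct. Say that $i\in W_a$ and $i'\in W_{a'}$ *meet over $y$* if, for some node $v$ and some $0\le r\le t$,
$$i\in I_v^r(y,a)\cap U^r(y,a)\quad\text{and}\quad i'\in I_v^r(y,a')\cap U^r(y,a').$$
By (2), at most $(t+1)N(mb)D^2$ pairs meet. Let $\mathcal G$ be the event that both of the following hold for every $y\subseteq[m]$:

- (G1) For all distinct $a,a'\notin y$, no position in the bundle of $X_a$ meets $X_{a'}$ over $y$.
- (G2) For all $a\notin y$, we have $X_a\notin I_0^t(y,a)\cap U^t(y,a)$.

For fixed $y$, the positions $X_a$ with $a\notin y$ are independent of the marking, and bundles have size at most $D$. Therefore
$$\Pr[\overline{\mathcal G}]\le2^m\left(\frac{m^2(t+1)N(mb)D^3}{b^2}+\frac{mD}{b}\right)=o(1).$$
This is the only use of the hypothesis $N(n)=o(n^2)$.

*The tree.* The tree draws $\omega$ and $X_1,\dots,X_m$. It maintains the set $Q$ of queried indices and the set $y=x\cap Q$. While some $a\notin Q$ has $X_a\notin U^t(y,a)$, it queries such an $a$ for which $X_a$ was marked in the earliest round, and updates $Q$ and $y$. When no such index remains, it outputs $f(y)$.

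*On $\mathcal G$, the output is $f(x)$.* At termination, every $a\in x\setminus Q$ has $X_a\in U^t(y,a)$. Consider the changes to $z_y$ that write these records one at a time. By (G1), no two of them influence the same node at round $t$. By (G2), none influences the coordinator. Lemma A.2 gives $\sigma_0^t(z_x)=\sigma_0^t(z_y)$, so $f(x)=f(y)$.

*On $\mathcal G$, every queried $a$ is loud at $x\setminus\{a\}$.* Consider $Q$ and $y$ just before $a$ is queried. Then $X_a$ lies in a bundle $\Gamma\subseteq I_v^r(y,a)$ of some round $r\ge1$, with $|\Gamma|=D$. Put $A=x\setminus(Q\cup\{a\})$, so that $y\cup A=x\setminus\{a\}$. We have $\Gamma\subseteq U^{r-1}(y,a)$. Because $r$ is the earliest round, we also have $X_{a'}\in U^{r-1}(y,a')$ for all $a'\in A$.

Fix $i\in\Gamma$. Writing $e_a$ at position $i$ of $z_y$ changes some entry of $\sigma_v^r$. That entry is a function of one state $\sigma_u^{r-1}$, so this change influences $u$ at round $r-1$. By (G1), this change and the changes that write the records of $A$ influence pairwise disjoint sets of nodes at round $r-1$.

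By Lemma A.2, writing all the records of $A$ leaves $\sigma_u^{r-1}$ unchanged, both with and without $e_a$ at position $i$. Hence writing $e_a$ at position $i$ of $z_{y\cup A}$ changes the same entry of $\sigma_v^r$. As $i$ was arbitrary, $\Gamma\subseteq I_v^t(x\setminus\{a\},a)$, and $a$ is loud at $x\setminus\{a\}$.

*Conclusion.* Take $b$ so large that $\Pr[\overline{\mathcal G}]\le e^{-\varepsilon}\eta/2$. The two claims of the theorem follow from the two claims of Lemma 4.3. □

Standard packing and information arguments now give the bounds for counting.

**Corollary 4.5.** For every $\varepsilon\ge0$, there is $c=c(\varepsilon)>0$ such that the following holds. Let $\varphi$ be unbounded, $0\le\delta\le c$ and $m\ge1/c$. Suppose an $(\varepsilon,\delta)$-JOT-DP program counts users with error $\alpha$ on every dataset in $\mathcal X_1$ with at most $m$ users. Then, reading $1/0$ as $\infty$:

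1. $\alpha\ge c\min\{m,1/\delta\}$.
2. If $N(n)=o(n^2)$, then $\alpha\ge c\min\{m,\sqrt{m/\delta}\}$.
3. In the hard-limit setting, $\alpha\ge cm$.

*Proof.* See appendix. □

## 5 Counting Users in the Queuing Setting

We now show that these bounds are tight and that the quadratic threshold is real. Throughout, $\varphi$ is finite, $\delta\in(0,1)$, and $m$ is the number of users in the input. The programs do not know $m$.

To *sample users at rate $p$*, the seed assigns an independent Bernoulli($p$) bit to each identifier. The coordinator announces each step by a broadcast.

**Theorem 5.1.** There is a $(0,\delta)$-JOT-DP program with $n+1$ nodes that counts users with error $\min\{2m,\sqrt{3m/\delta}\}$ on every dataset.

*Proof.* Sample users at rate $\delta$ and activate their records. Run Program 1 with $B=1$ to find the number $k$ of sampled users, and output $k/\delta$.

Run two adjacent datasets on the same seed. Unless the differing user is sampled, the outputs and the sequences of loads agree. This proves privacy. The output is nonnegative, with mean $m$ and variance at most $m/\delta$. Markov's and Chebyshev's inequalities give the two error bounds. □

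With more nodes, we can apply the Flajolet–Martin estimator [FM85] to $k$-sets of users. A constant-factor estimate of $\binom mk$ determines $m$ to within $O(m/k)$, yet only about $k$ users have to cause any congestion. Let the seed give each finite set $A$ of identifiers an independent level $H_A$, with $\Pr[H_A\ge j]=2^{-j}$ for integers $j\ge0$.

**Program 2** Count users, with parameters $0<p\le1/2$ and $\lambda\ge2$

1. Sample users at rate $p$, and find their number $k$ using Program 1 with $B=1$. If $k=0$, output $0$.
2. *Gather.* For each ordered $k$-tuple of records with distinct users, sampled or not, let one node learn the tuple. This node is its *holder*.
3. Put $J=\lceil k\log_2(k/p^2)\rceil$. For $j=J,J-1,\dots,0$, holders send the coordinator those tuples whose user set $A$ has $H_A\ge j$. Holders with no such tuple stay silent. Stop at the first value $j^*$ at which anything arrives.
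4. Output the least integer $\hat m\ge k$ with $\binom{\hat m}k\ge2^{j^*}/\lambda$.

Call a user *touched* if it is sampled in Step 1 or belongs to a tuple sent in Step 3.

**Lemma 5.2.** Each user is touched with probability at most $6p$. With probability at least $1-3/\lambda$, we have $|\hat m-m|\le\min\{m,(8/p)\ln\lambda\}$.

*Proof.* Given $k\ge1$, let $C=\binom mk$, and let $H^*$ be the largest level of a $k$-set of users. Then $j^*=\min\{H^*,J\}$. If $k\ge p^2m$, then $2^J\ge m^k\ge C$.

*Touching.* Suppose $k\ge\max\{1,p^2m\}$. A set $A$ is sent only if $H_A\ge J$ or $H_A=H^*$. The first event has probability at most $1/C$. Since $\Pr[H_A\ge j]=2\Pr[H_A>j]$, the second is at most twice as likely as $H_A$ being the unique maximum. So it has probability at most $2/C$.

A given user lies in $Ck/m$ of the sets. It therefore lies in a sent set with probability at most $3k/m$, whose expectation is $3p$. For the remaining values of $k$, we use $\mathbb E[1/(k+1)]\le1/(pm)$ and Markov's inequality:
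$$\Pr[1\le k<p^2m]\le\Pr[k+1<2p^2m]\le2p .$$
Adding the probability $p$ of being sampled gives $6p$.

*Accuracy.* A union bound gives $\Pr[2^{H^*}>\lambda C]\le1/\lambda$. Outside this event, $0\le\hat m\le m$. This suffices when $pm<8\ln\lambda$.

Otherwise, the Chernoff bound gives $k\ge pm/2\ge p^2m$ except with probability $e^{-pm/8}\le1/\lambda$. Also $\Pr[2^{H^*}<C/\lambda]\le e^{-\lambda/2}\le1/\lambda$, because $\Pr[2^{H_A}\ge y]\ge1/(2y)$ for $y\ge1$. Outside all three events we have $2^{j^*}\ge C/\lambda$, and so
$$\lambda^{-2}\le\binom{\hat m}k\Big/\binom mk\le\Big(\frac{\hat m}m\Big)^k\le e^{-k(m-\hat m)/m}.$$
Hence $m-\hat m\le(2m/k)\ln\lambda\le(4/p)\ln\lambda$. □

**Theorem 5.3.** With no limit on the number of nodes, there is a $(0,\delta)$-JOT-DP program that counts users with error $O(\min\{m,1/\delta\})$ on every dataset.

*Proof.* Run Program 2 with $p=\delta/6$ and $\lambda=9$. Use one holder for each tuple of distinct positions. Gathering takes $k$ rounds of load $1$: in round $j$, each holder of a $k$-tuple receives the record at its $j$th position.

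Let $x'$ be $x$ with a user $u$ inserted, and run both on the same seed. Suppose $u$ is not touched on $x'$. Then Step 1 has the same loads and the same value of $k$ on both inputs. Step 3 stops at the same $j^*$, with the same number of tuples sent. So the outputs and runtimes agree. Lemma 5.2 gives both privacy and accuracy. □

A quadratic number of nodes already removes the dependence on $m$. The idea is to hold each tuple at the sum of its positions modulo $n$. The records of one large user then spread over the holders without congesting them. Hashing users into buckets keeps the largest users apart.

**Theorem 5.4.** For every finite $\varphi$, there is a $(0,\delta)$-JOT-DP program with $n^2+2n+1$ nodes that counts users with error $O(\delta^{-4}\log^3(2/\delta))$ on every dataset.

*Proof.* See appendix. □

## 6 Discussion

Reading the whole input at once does not by itself remove the obstacle found in [GR26]. If delay grows without bound under congestion, however slowly, then for $\delta\le1/m$ no number of nodes gives error $o(m)$. The obstacle disappears when a receiver can take the lowest-numbered message and drop the rest in bounded time. In our model, that property can replace contribution bounds, balance assumptions and unobservable preprocessing.

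Several limitations remain. The model is synchronous, and the adversary sees only the output and the total runtime. An adversary who sees the number of nodes learns $n$. The constant in Lemma 4.1 grows like a tower in $t$, so the lower bounds rely on extremely large contributions and say little about moderate caps.

The programs of Section 5 serve to show tightness. They are useful only when $\delta\gg1/m$, and the last two use exponential local computation. At quadratic size, we have not determined the optimal power of $1/\delta$, which lies between $1$ and $4$.

## A Appendix

**Lemma A.1.** Let $F$ be a DNF of width at most $w$ on the subsets of a finite set, and let $R$ be a $\rho$-sample of that set. Then
$$\Pr[F(R)=0\text{ and }F(Z)=1\text{ for some }Z\subseteq R]\le w\rho .$$

*Proof.* Write the $j$th term as "$A_j\subseteq Z$ and $B_j\cap Z=\varnothing$", with $A_j$ and $B_j$ disjoint. Let $E_j$ be the event that $j$ is the first index with $A_j\subseteq R$. If some $Z\subseteq R$ satisfies $F$, then some $E_j$ occurs. On $E_j$, having $F(R)=0$ forces $B_j\cap R\ne\varnothing$.

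Deleting an element $i\in B_j$ from $R$ preserves $E_j$, so $\Pr[i\in R\mid E_j]\le\rho$. Sum over $i\in B_j$ and over the disjoint events $E_j$. □

**Lemma A.2** (Disjoint Influences). Fix the seed. Let $z^1,\dots,z^k$ arise from $z$ by single changes at distinct positions, and let $z^*$ carry all the changes. Say that change $j$ *influences $v$ at round $r$* if $\sigma_v^r(z^j)\ne\sigma_v^r(z)$. Suppose no node is influenced by two changes at round $r$. Then $\sigma_v^r(z^*)=\sigma_v^r(z^j)$ if change $j$ influences $v$ at round $r$, and $\sigma_v^r(z^*)=\sigma_v^r(z)$ if no change does.

*Proof.* We use induction on $r$, the case $r=0$ being immediate. States retain their history, so the hypothesis also holds at round $r-1$.

Each entry of $\sigma_v^r$ is a function of one state from round $r-1$. By induction, at most one change alters that entry. On $z^*$, the entry takes its value under that change, or its value on $z$ if there is no such change. A change that alters an entry influences $v$ at round $r$. So all altered entries are altered by the same change, and the claim follows. □

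**Proof of Corollary 4.5.** Put $s=e^{-\varepsilon}/2$ and $K=\lceil4/s\rceil$, and take $c,\eta\le1/12$. By Lemma 4.3(2), for each $x\subseteq[m]$ the value $f(x)$ is within $\alpha$ of $|x|$ with probability at least $s$. By Theorem 4.4(2), the same holds for $\mathcal T(x)$ when $N(n)=o(n^2)$.

*Claims 1 and 3.* Let $h=\lfloor2\alpha\rfloor+1$, and suppose that $Kh\le m$. The intervals of radius $\alpha$ around $0,h,\dots,Kh$ are disjoint. By (1) and Lemma 4.3(1), each contains $f(\varnothing)$ with probability at least
$$s-Kh(\pi+\eta+D/b).$$
One of them has probability at most $1/(K+1)\le s/4$. Letting $b\to\infty$ and then $\eta\to0$ gives $Kh\pi\ge s/2$.

In all cases, therefore, $h\ge\min\{m/K,\ s/(2K\pi)\}$. For small $c$ this minimum is at least $2$, and then $\alpha\ge(h-1)/2\ge h/4$. Both claims follow.

*Claim 2.* If $m\delta\le1$, this is Claim 1, so assume $m\delta>1$. Apply Theorem 4.4 with $\eta=\delta$. On every input, the tree makes at most $\kappa m$ queries in expectation, where $\kappa=(2+e^\varepsilon)\delta$. Put
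$$\Delta=\frac{s}{4K\sqrt{2\kappa m}},\qquad q_j=\frac12+j\Delta\quad(0\le j\le K).$$
Note that $q_K<1$. Let $\nu_j$ be the law of $\mathcal T(x)$ when $x$ contains each index independently with probability $q_j$.

The Kullback–Leibler divergence of Bernoulli($q_j$) from Bernoulli($1/2$) is at most $4(j\Delta)^2$. The tree never repeats a query, so the chain rule gives $\mathrm{KL}(\nu_j\|\nu_0)\le4\kappa m(j\Delta)^2$. By Pinsker's inequality, $d_{\mathrm{TV}}(\nu_j,\nu_0)\le s/4$. By Chebyshev's inequality, for small $c$,
$$\Pr\big[\,||x|-q_jm|>\Delta m/4\,\big]\le\frac4{\Delta^2m}=\frac{128K^2\kappa}{s^2}\le\frac s4 .$$

Suppose that $\alpha<\Delta m/4$. Then the open interval of radius $\Delta m/2$ around $q_jm$ has $\nu_j$-probability at least $3s/4$, and hence $\nu_0$-probability at least $s/2$. These $K+1$ intervals are disjoint, but $(K+1)s/2>1$. This contradiction shows that $\alpha\ge\Delta m/4\ge c\sqrt{m/\delta}$ for small $c$. □

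**Proof of Theorem 5.4.** Put
$$p=\delta/14,\qquad h=\lceil p^{-1}\ln(1/p)\rceil,\qquad g=\lceil h^2/p\rceil,\qquad\lambda=9g .$$
Besides the coordinator and the input nodes, we use holders $w\in\mathbb Z_n$ and pair nodes $(w,i)\in\mathbb Z_n\times[n]$. The program has three phases, which use independent randomness.

1. Sample *probe* users at rate $p$. Each of their records sends one message to the coordinator, which learns the number $\Lambda$ of these records.
2. Assign each user to one of $g$ buckets, uniformly and independently. Run Program 2 on each bucket in turn, implemented as described below.
3. Let $R^*=\lceil\Lambda(\Lambda+1)/p^2\rceil$ and $\Psi=\sum2k\,\varphi((R^*+2)^k)$. The sum is over the buckets, and $k$ is the bucket's sample size. Idle for a uniform number of rounds in $\{0,\dots,\lceil\Psi/p\rceil\}$, and output the sum of the estimates.

*Gathering.* Initially, holder $0$ holds the empty tuple. Repeat the following two rounds $k$ times.

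- Each holder $w$ sends its tuples to all nodes $(w,i)$. Each input node $i$ of the bucket sends its record to all nodes $(w,i)$.
- Each node $(w,i)$ that received a record appends it to every received tuple not containing that record's user. If any tuples result, it sends them to holder $w+i$. Each holder replaces its list by the tuples it receives.

After $j$ repetitions, holder $w$ has exactly the $j$-tuples from the bucket that have distinct users and position sum $w$ modulo $n$.

The first round has load at most $2$. The load of the second is at most the largest number of $j$-tuples with a given sum. Let $R$ be the number of records in the bucket that do not belong to its largest user. A tuple has at most one record of that user, and the other entries together with the sum determine its position. So at most $(R+1)^j$ tuples have a given sum. If $R\le R^*$ in every bucket, the gathering rounds therefore take total time at most $\Psi$.

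*Reporting.* In the last round of Step 3 of Program 2, the coordinator receives some number $M$ of tuples from $\ell\le M$ holders. It then idles for $\varphi(M)-\varphi(\ell)$ rounds. Step 3 thus takes the same time as in Theorem 5.3.

*Bounding $R$.* We claim that on every dataset, $R\le R^*$ in all buckets except with probability $3p$. Rank the users by their numbers of records, breaking ties arbitrarily. Except with probability $h^2/(2g)\le p$, the top $\min\{h,m\}$ users lie in distinct buckets. If $m\le h$, this gives $R=0$.

If $m>h$, then some user among the top $h$ is a probe, except with probability $(1-p)^h\le p$. Also, the number $k_0$ of probes satisfies $k_0+1\ge p^2m$ except with probability $p$, since $\mathbb E[1/(k_0+1)]\le1/(pm)$.

On these three events, every user that is not the largest in its bucket ranks below the top $h$, and so has at most $\Lambda$ records. There are at most $(\Lambda+1)/p^2$ users. This proves the claim.

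*Privacy.* Let $x'$ be $x$ with a user $u$ inserted. Use the same randomness for both, except for the final delay. Exclude the following events:

- $u$ is a probe, which has probability $p$.
- $u$ is touched in its bucket, which has probability at most $6p$ by Lemma 5.2.
- The bound on $R$ fails on $x$ or on $x'$, which has probability at most $6p$.

Otherwise, as in Theorem 5.3, the two runs have the same output and the same $\Psi$. They also spend the same time outside the gathering rounds and the final delay. Their gathering times both lie in $[0,\Psi]$. After the uniform delay, their runtimes are therefore within total variation distance $\Psi/(\lceil\Psi/p\rceil+1)\le p$. The total is $14p=\delta$.

*Accuracy.* Apply Lemma 5.2 to each bucket and take a union bound. With probability at least $1-3g/\lambda=2/3$, the total error is at most
$$\frac{8g}{p}\ln(9g)=O\big(\delta^{-4}\log^3(2/\delta)\big).\qquad\square$$
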